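# When Is Finite Memory Optimal for a Restless Bandit With No Observable States? An Exact Criterion for Positively Correlated Two-State Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*— In each slot, a recommender or a transmitter either takes a fixed reward $r_2$ or samples an arm and receives a noisy binary reward. The arm is a two-state Markov chain that is never observed, so the optimal discounted policy is a function of a real-valued belief. We determine when this policy can be run exactly by a finite automaton. We assume that the chain is positively correlated under both actions and that all transition and success probabilities lie in $(0,1)$. A finite automaton is then optimal for Lebesgue-almost every $r_2$ if and only if an explicit number $\chi$ is at most one. This number depends neither on the discount factor nor on the transitions at rest. If $\chi<1$, the last $L$ observations suffice for exact optimality outside a set of $r_2$ whose measure is exponentially small in $L$. If $\chi>1$, there is an interval of $r_2$ on which, with countably many exceptions, no finite automaton is optimal. For almost every such arm and almost every $r_2$ in that interval, $\varepsilon$-optimal control from a belief in the sampling region takes $\Theta(\log(1/\varepsilon))$ bits of memory.**

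## I. Introduction

Suppose that a recommendation system must decide, session after session, whether to show an item to a user. The user's interest is hidden, it responds to the decision, and a click is only weak evidence about it. Bayesian control asks the system to store a real number for this user and item, namely the posterior probability of interest. A system with many users would prefer to store a few bits, such as the outcomes of the last several sessions. Does it lose anything by doing so?

A transmitter that chooses between a Gilbert-Elliott link and a link of known quality faces the same question. If an acknowledgment revealed the state of the link, the posterior would restart at every transmission. When packets can succeed and fail in both states, it never restarts and always depends on the entire past.

Meshram, Manjunath and Gopalan [1] introduced a one-armed restless bandit that covers both situations. In one of their numerical examples they remarked that the value functions appear piecewise linear. This is automatic for a finite horizon. For an infinite horizon it is a strong property: it says that finitely many memory states do as well as the exact posterior. We determine, for positively correlated arms, exactly when this property holds for almost every value of the fixed reward.

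### A. Related Work

Sondik [2] showed that a *finitely transient* policy, one whose beliefs eventually avoid its decision boundaries, has a piecewise linear value and a finite-state implementation. Property 4 below follows his construction. Finite transience is a hypothesis on the policy, and it does not tell us which models have an optimal policy of this kind. Kara and Yüksel [3] prove that finite windows are nearly optimal under filter stability. Kutay, Eryilmaz and Shroff [4] study control under a hard memory budget. Our question concerns exact optimality.

When sampling reveals the state, Liu and Zhao [5] obtain Whittle's index [6] in closed form. With noisy signals, threshold optimality and indexability have been obtained under bounds on the correlation or on the discount factor [7], [8]. Niño-Mora [9] gives general conditions that can be checked model by model. We need these properties without such bounds, together with a Lipschitz estimate, so we prove them along the way.

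The uncontrolled posterior was studied by Blackwell [10]. Its support is a Cantor set or an interval according as the two Bayes maps have disjoint or overlapping images; see [11]. Our criterion is an algebraic form of this known overlap condition. What is new is that it decides the control problem, in which a third map acts and the decision boundary is itself unknown.

Several of our tools have precedents. Lemma 2 adapts the ladder factorization of random walks [12] in its combinatorial form [13]. The coordinate in Lemma 3 comes from the dual-map method for fractional linear maps [14]. Generic finiteness for deterministic piecewise contractions is proved in [15]. Lemmas 4 and 5 follow ideas from the study of $\beta$-expansions [16] and self-similar sets [17].

### B. Our Contribution

Let $\mu_0-\mu_1>0$ be the correlation of the chain under sampling, and let $r_0<r_1$ be the two success probabilities. Under constant sampling, the probabilities of $n$ consecutive failures and of $n$ consecutive successes decay like $\sigma_0^n$ and $\sigma_1^n$. Put

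$$\chi=\frac{(\mu_0-\mu_1)\,(r_0+r_1-2r_0r_1)}{\sigma_0\,\sigma_1}. \tag{1}$$

Assume that the chain is also positively correlated at rest and that all probabilities lie in $(0,1)$. We prove that finite memory is exactly optimal for almost every passive reward if and only if $\chi\le1$, and we quantify the memory needed on both sides of this boundary.

Section II gives the model and the theorem. Section III contains the results that hold for every value of $\chi$. Section IV treats the cases $\chi\le1$ and $\chi>1$. Section V has examples and open questions.

## II. Model Description and Preliminaries

We use the notation of [1]. The hidden state is $0$ or $1$. Sampling in state $i$ gives reward $1$ with probability $r_i$ and reward $0$ otherwise, and the next state is $0$ with probability $\mu_i$. Resting gives the reward $r_2\in\mathbb R$ and no signal, and the next state is $0$ with probability $\lambda_i$. The discount factor is $\beta\in(0,1)$. Throughout, we assume

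$$0<\mu_1<\mu_0<1,\qquad 0<\lambda_1<\lambda_0<1,\qquad 0<r_0<r_1<1. \tag{2}$$

Each slot produces a *letter*: $0$ for a failure, $1$ for a success and $2$ for a rest. Let $P_\mu$ and $P_\lambda$ be the two transition matrices, with rows and columns indexed by $0,1$. Define

$$A_0=\mathrm{diag}(1-r_0,1-r_1)P_\mu,\qquad A_1=\mathrm{diag}(r_0,r_1)P_\mu,\qquad A_2=P_\lambda .$$

These matrices have positive entries and positive determinants. In (1), $\sigma_y$ is the larger eigenvalue of $A_y$.

The belief $\pi$ is the probability of state $0$. For a word $w=y_1\cdots y_n$ let $A_w=A_{y_1}\cdots A_{y_n}$. Define $p_w$, $\gamma_w$ and $T_w$ by

$$(\pi,1-\pi)A_w=p_w(\pi)\,\big(\gamma_w(\pi),1-\gamma_w(\pi)\big),\qquad T_wf=\beta^{|w|}\,p_w\cdot (f\circ\gamma_w).$$

Thus $\gamma_w(\pi)$ is the belief after $w$, and $T_{uv}=T_uT_v$. With $\rho(\pi)=\pi r_0+(1-\pi)r_1$ and $T_S=T_0+T_1$, the optimal value is the unique bounded solution of

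$$V=\max\{V_S,V_{NS}\},\qquad V_S=\rho+T_SV,\qquad V_{NS}=r_2+T_2V. \tag{3}$$

All three functions are suprema of affine functions, and they are Lipschitz in $\pi$ uniformly for bounded $r_2$. A policy whose action is always within $\delta$ of the maximum in (3) loses at most $\delta/(1-\beta)$.

A *kink* of a convex function is a jump of its derivative. We write $|J|$ for Lebesgue measure, and $c,C$ for positive constants that may change from line to line.

*Property 1: (Belief maps)*

1) Each $\gamma_y$ is strictly increasing and maps $[0,1]$ into $(0,1)$. In the log-odds coordinate $\log\frac{\pi}{1-\pi}$ it contracts by a factor $\tau<1$. Hence $|\gamma_w[0,1]|\le C\tau^{|w|}$, and $\gamma_w$ has exactly one fixed point when $w$ is nonempty.
2) $\gamma_1<\gamma_0$ on $(0,1)$. The fixed points $a$ of $\gamma_1$ and $b$ of $\gamma_0$ satisfy $a<b$.
3) Each $T_w$ preserves affine functions, and $T_S$ preserves nondecreasing functions.
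4) If $x=\gamma_w(\pi)$ with $\pi\in(0,1)$, then
$$T_w(\cdot-x)_+=\frac{\beta^{|w|}\det A_w}{p_w(\pi)}\,(\cdot-\pi)_+ .$$
If $x$ has no such preimage, then $T_w(\cdot-x)_+$ is affine.

*Proof:* For a positive matrix $A$ with positive determinant, the log-odds derivative is positive and at most $\det A/(A_{00}A_{11}+A_{01}A_{10})<1$. Part 2 follows from $r_0<r_1$. For part 3, note that $p_w$ and $p_w\gamma_w$ are affine, and that the weight $p_0$ of the larger posterior increases with $\pi$. Part 4 follows from $\gamma_w'=\det A_w/p_w^2$. ∎

A *controller* has finitely many nodes. The current node determines the action, and the node and the letter determine the next node. Both choices may be randomized. The starting node may depend on the initial belief. The return from a node $q$ is an affine function $\alpha_q\le V$ of the belief.

Let $M(r_2)$ be the least number of nodes of a controller that is optimal from every initial belief, with $M(r_2)=\infty$ if there is none. A policy has *window* $L$ if, after the first $L$ slots, its action is a fixed function of the last $L$ letters. We will see that a constant action is optimal outside a bounded interval $(r_L,r_H)$ of passive rewards.

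***Theorem 1:*** *(Memory of the optimal policy) Assume (2), and fix any $\beta\in(0,1)$.*

*1) Let $\chi<1$. For each $L\ge1$, a policy with window $L$ is optimal for all $r_2$ outside a set of measure at most $Ce^{-cL}$. Further, $M(r_2)$ is finite outside a compact set of Hausdorff dimension less than one, and $\int_{r_L}^{r_H}M(r_2)\,dr_2<\infty$.*

*2) Let $\chi=1$. Then $M(r_2)$ is finite for almost every $r_2$.*

*3) Let $\chi>1$. There is a nonempty open interval $I$ such that, for all but countably many $r_2\in I$, the function $V$ has infinitely many kinks. For these $r_2$, no controller is optimal from any initial belief $\pi_1$ with $V_S(\pi_1)>V_{NS}(\pi_1)$.*

*4) Fix $\mu_0,\mu_1$. For almost every $(r_0,r_1)$ with $\chi>1$, almost every $r_2\in I$ and every $\pi_1$ as in part 3, there are $c,C>0$ such that every controller with $m$ nodes loses at least $c\,m^{-C}$ from $\pi_1$. The least number of bits $\log_2m$ that achieves loss $\varepsilon$ is then $\Theta(\log(1/\varepsilon))$.*

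## III. General Results

The *threshold rule* $\theta$ samples when $\pi\le\theta$ and rests otherwise. Let $\mathcal W_n$ be the set of words of length $n$ that some threshold rule can produce from some initial belief. For a deterministic history-dependent strategy $\phi$, let $\Omega_n(\phi)$ be the set of words of length $n$ consistent with $\phi$. We first show that all threshold rules together are hardly richer than a single strategy.

*Lemma 1: (Counting)* For every $\epsilon>0$ there is $C$ such that, for all $n$ and all functions $F\ge0$ on words,

$$\sum_{w\in\mathcal W_n}F(w)\le Ce^{\epsilon n}\max_\phi\sum_{w\in\Omega_n(\phi)}F(w).$$

*Proof:* Fix $m$ and a pair $(\pi^*,\theta^*)\in[0,1]^2$. Call a word $u$ with $|u|<m$ a *tie* if $\gamma_u(\pi^*)=\theta^*$. For $(\pi,\theta)$ in a small neighborhood of this pair, the action after a word that is not a tie does not depend on $(\pi,\theta)$.

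If $u$ and $uv$ are both ties, then $\gamma_v$ fixes $\theta^*$, so $\gamma_{uv}(\pi)$ lies between $\gamma_u(\pi)$ and $\theta^*$. Along any word, the beliefs at ties therefore form a monotone sequence, and the action at ties changes at most once. Consider the $2m$ strategies that use one action at ties up to a given time and the other action at later ties. They cover all words of length $m$ produced from the neighborhood.

Let $\delta$ be a Lebesgue number of this cover of $[0,1]^2$ in the maximum norm. Split the thresholds into finitely many intervals shorter than $\delta$, and choose $n_0$ such that $|\gamma_w[0,1]|<\delta$ for $|w|\ge n_0$. Given a threshold interval and a history of length at least $n_0$, the next $m$ letters are covered by $2m$ strategies.

Now draw a strategy $\phi$ at random. Choose the threshold interval uniformly, choose the first $n_0$ actions by fair coins, and then choose one of the $2m$ strategies uniformly for each block of $m$ slots. Every $w\in\mathcal W_n$ belongs to $\Omega_n(\phi)$ with probability at least $c\,(2m)^{-n/m}$. Take the expectation of $\sum_{\Omega_n(\phi)}F$, and choose $m$ with $\log(2m)/m\le\epsilon$. ∎

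Let $\|A\|$ be the sum of the entries of $A$. For every $\phi$ the matrix $\sum_{\Omega_n(\phi)}A_w$ is stochastic. Lemma 1 therefore gives

$$\Gamma:=\sum_{n\ge0}\beta^n\sum_{w\in\mathcal W_n}\|A_w\|<\infty. \tag{4}$$

We now build the value function from its kinks. Fix $\theta\in(0,1)$. Let $\mathcal B(\theta)$ be the set of words $w$ such that the threshold rule $\theta$, started at some $\pi_w\in(0,1)$, can produce $w$ and reach the belief $\theta$ for the first time at the end of $w$. The empty word is included.

A word $yv$ lies in $\mathcal B(\theta)$ exactly when $v$ does and $\gamma_y^{-1}(\pi_v)$ lies in $(0,\theta)$ for $y\in\{0,1\}$, or in $(\theta,1)$ for $y=2$. Define

$$\Phi=\sum_{w\in\mathcal B(\theta)}T_w(\cdot-\theta)_+=\sum_{w\in\mathcal B(\theta)}\frac{\beta^{|w|}\det A_w}{p_w(\pi_w)}\,(\cdot-\pi_w)_+ . \tag{5}$$

Since $\det A_w/p_w\le\|A_w\|$, (4) shows that $\Phi$ is convex and Lipschitz. By the recursion for $\mathcal B(\theta)$, the kinks of $\Phi$ and $T_S\Phi$ coincide on $(0,\theta)$, and those of $\Phi$ and $T_2\Phi$ coincide on $(\theta,1)$. So there are affine functions $l_S$ and $l_{NS}$ with

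$$\Phi=l_S+T_S\Phi\ \text{ on }[0,\theta],\qquad \Phi=l_{NS}+T_2\Phi\ \text{ on }[\theta,1].$$

*Lemma 2: (Verification)* $\Phi>l_S+T_S\Phi$ on $(\theta,1]$, and $\Phi>l_{NS}+T_2\Phi$ on $[0,\theta)$.

*Proof:* We use only that each action has a family of positive matrices with positive determinants whose sum is stochastic. Exchanging the two states and the two actions then turns one claim into the other. We prove the first, writing $Y$ for the letters used below $\theta$ and $Y'$ for those used above it.

Since $I-T_S$ is invertible on affine functions, we may subtract an affine function from $\Phi$ so that $l_S=0$. Put $E=\Phi-T_S\Phi$, which vanishes on $[0,\theta]$.

*Step 1: stopping at the first crossing.* Let $\mathcal P$ be the set of words over $Y$ all of whose prefixes $u$ satisfy $\gamma_u(\theta)\le\theta$. Let $\mathcal S$ be the set of words $wy\notin\mathcal P$ with $w\in\mathcal P$ and $y\in Y$. By telescoping an absolutely convergent series,

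$$Q:=\sum_{w\in\mathcal P}T_wE=\Phi-\sum_{w\in\mathcal S}T_w\Phi. \tag{6}$$

Words in $\mathcal P$ map $[0,\theta]$ into itself, so $Q=0$ on $[0,\theta]$.

*Step 2: $Q(\pi)/\pi$ increases above $\theta$.* Write $k_f$ for the measure $\pi f''(d\pi)$ on $(0,1)$, and let $k=k_\Phi$. We have

$$\frac{\pi\det A_w}{p_w(\pi)\gamma_w(\pi)}\le\frac{\det A_w}{(A_w)_{00}}\le (A_w)_{11}.$$

Hence, by part 4 of Property 1, every interval $J$ satisfies

$$k_{T_w\Phi}(J)\le\omega_w\,k(\gamma_wJ),\qquad \omega_w:=\beta^{|w|}(A_w)_{11}. \tag{7}$$

No word of $\mathcal S$ is a prefix of another, so $\omega:=\sum_{\mathcal S}\omega_w\le\beta$. Likewise $\sum_{y\in Y'}\omega_y\le\beta$.

For the rest of this step, describe intervals in the log-odds coordinate $t$, with its origin moved to $\theta$. For $w\in\mathcal S$ let $s_w=\gamma_w(0)>0$, and define the bounded function

$$H(t)=\sum_{w\in\mathcal S}\omega_w\,k[t,t+s_w).$$

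We claim that $H$ is largest at $0$. For $t<0$, use $k_Q[t,0)=0$, (6), (7) and contraction to get $k[t,0)\le\sum_{\mathcal S}\omega_wk[t+s_w,s_w)$. Therefore

$$H(t)-H(0)=\omega\,k[t,0)-\sum_{\mathcal S}\omega_wk[t+s_w,s_w)\le0.$$

Above $\theta$ we have $k=\sum_{y\in Y'}k_{T_y\Phi}$. So for $t>0$, (7) and contraction give

$$H(t)\le\sum_{y\in Y'}\omega_yH(\gamma_y(t))\le\beta\sup H.$$

This proves the claim.

For $t>0$, the inequality $H(t)\le H(0)$ reads $\sum_{\mathcal S}\omega_wk[s_w,s_w+t)\le\omega\,k[0,t)$. Using (6) and (7) again,

$$k_Q[0,t)\ge(1-\beta)\,k[0,t)>0,$$

because $k$ has an atom at $\theta$. If $\pi$ is the belief with coordinate $t$, the left side equals $\pi Q'(\pi-)-Q(\pi)$. Thus $Q(\pi)/\pi$ is strictly increasing on $[\theta,1]$. In particular $Q>0$ on $(\theta,1]$, and both $Q(\pi)/\pi$ and $Q(\pi)/(1-\pi)$ are nondecreasing on $(0,1)$.

*Step 3: recovering $E$ from $Q$.* The set $\mathcal P$ is closed under prefixes and, by monotonicity, under concatenation. Let $\mathcal G$ be the set of nonempty words of $\mathcal P$ that have no nonempty proper suffix in $\mathcal P$. No word of $\mathcal G$ is a suffix of another. By repeatedly removing the shortest nonempty suffix that lies in $\mathcal P$, we see that each word of $\mathcal P$ is a unique product of words of $\mathcal G$. Hence

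$$Q=E+\sum_{g\in\mathcal G}T_gQ. \tag{8}$$

Let $\nu$ be the stationary row vector of $\sum_{y\in Y}A_y$. The words $ug$ of a fixed length $n$, with $g\in\mathcal G$ and $u$ arbitrary over $Y$, are distinct. Summing $\nu A_{ug}$ over them and letting $n\to\infty$ gives $\sum_g\nu A_g\le\nu$ in each coordinate.

Fix $\pi\in(\theta,1)$, let $x=(\pi,1-\pi)$, and let $i$ maximize $x_i/\nu_i$. Then $\sum_g(xA_g)_i\le x_i$. Also $\gamma_g(\theta)\le\theta$ implies $\gamma_g(\pi)\le\pi$, by contraction. Step 2 now gives

$$T_gQ(\pi)\le\beta\,(xA_g)_i\,Q(\pi)/x_i .$$

By (8), $E\ge(1-\beta)Q>0$ on $(\theta,1)$. The bound extends to $\pi=1$ by continuity. ∎

*Property 2: (Every threshold is optimal for some passive reward)* For each $\theta\in(0,1)$ there is a number $W(\theta)$ with the following properties. When $r_2=W(\theta)$, the difference $V_S-V_{NS}$ is positive on $[0,\theta)$ and negative on $(\theta,1]$. Further, $V$ is an affine function plus a positive multiple of (5).

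*Proof:* Subtract an affine function from $\Phi$ so that $l_{NS}=0$. By convexity, $\Phi'(1-)\le\beta(\lambda_0-\lambda_1)\Phi'(1-)$, so $\Phi'(1-)\le0$. Since $\Phi$ has a kink, $s:=\Phi'(0+)<0$.

The function $\Phi(\pi)-s\pi$ is nondecreasing. By part 3 of Property 1, all slopes of $T_S\Phi$ are at least $\beta(\mu_0-\mu_1)s$, which exceeds $s$. So $l_S$ has negative slope, and we can write $l_S=\kappa\,(\rho-W(\theta))$ with $\kappa>0$. By Lemma 2, $\Phi/\kappa+W(\theta)/(1-\beta)$ solves (3) with $r_2=W(\theta)$, and the stated signs hold. ∎

We will prove statements about almost every threshold. The next property transfers them to almost every passive reward.

*Property 3: (The index is Lipschitz)* $W$ is a strictly decreasing Lipschitz map of $(0,1)$ onto a bounded interval $(r_L,r_H)$. Always sampling is optimal for $r_2\le r_L$, and always resting is optimal for $r_2\ge r_H$. In particular, $W$ is Whittle's index.

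*Proof:* A constant action is optimal when $|r_2|$ is large, so $W$ is bounded.

Fix $\theta$. Let rule $+$ be the threshold rule $\theta$, and let rule $-$ be the same except that it rests at $\theta$. Both are optimal when $r_2=W(\theta)$. Starting from the belief $\theta$, let $g$ be the expected discounted number of rests under rule $-$ minus that under rule $+$.

When $r_2=W(\theta')$, the two rules err only at beliefs between $\theta$ and $\theta'$, where $|V_S-V_{NS}|\le C|\theta-\theta'|$. Both therefore lose at most $C|\theta-\theta'|$. Comparing their returns from $\theta$ gives

$$|g|\,|W(\theta)-W(\theta')|\le C|\theta-\theta'|. \tag{9}$$

We now bound $|g|$ below, uniformly in $\theta$. Consider the payoff $s_1\mathbb 1\{\text{rest}\}+s_2\cdot(\text{reward})$, with $r_2=W(\theta)$. Let $\zeta^\pm(\pi)\in\mathbb R^2$ list its expected discounted totals from the two hidden states when rule $\pm$ starts at the belief $\pi$. The vector $\Delta=\zeta^-(\theta)-\zeta^+(\theta)$ is linear in $(s_1,s_2)$. So we can choose $s_1^2+s_2^2=1$ such that $\Delta$ is a multiple of $\mathbf 1=(1,1)^\top$. Multiplying by $(\theta,1-\theta)$ shows that $\Delta=s_1g\mathbf 1$.

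Let $\zeta^\pm_n$ be the totals over $n$ slots. Then $\zeta_n^+$ is a left-continuous step function with right limits $\zeta_n^-$. The two rules agree until the belief first equals $\theta$. Hence the jump at $\pi$ is

$$\sum_{w\in\mathcal B(\theta):\ \pi_w=\pi,\ |w|<n}\beta^{|w|}A_w\big(\zeta^-_{n-|w|}(\theta)-\zeta^+_{n-|w|}(\theta)\big).$$

Add the jumps and let $n\to\infty$, using (4) for dominated convergence. It follows that any two values of $\zeta^+$ on $(0,1)$ differ by at most $\Gamma|g|$ in the maximum norm.

Let $\bar\zeta$ be one of these values. The one-step equations for $\zeta^+$ on the two sides of $\theta$ show that the vectors

$$(I-\beta P_\mu)\bar\zeta-s_2(r_0,r_1)^\top,\qquad (I-\beta P_\lambda)\bar\zeta-(s_1+s_2W(\theta))\mathbf 1$$

have norm at most $2\Gamma|g|$. They depend linearly on $(\bar\zeta,\,s_2,\,s_1+s_2W(\theta))\in\mathbb R^4$, through a map that does not involve $\theta$. This map is injective: if the second vector vanishes then $\bar\zeta$ is a multiple of $\mathbf 1$, and since $r_0\ne r_1$ the first then vanishes only at the origin. Hence $|s_2|+|s_1+s_2W(\theta)|\le C|g|$. As $W$ is bounded, $|g|\ge c$, and (9) shows that $W$ is Lipschitz.

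By Property 2, $W$ is injective, and so it is monotone. By continuity, always resting is optimal at $r_H:=W(0+)$, and always sampling is optimal at $r_L:=W(1-)$. These policies have the most and the fewest rests. They therefore remain optimal for $r_2\ge r_H$ and $r_2\le r_L$, respectively. Neither is optimal at $W(\theta)$ for $0<\theta<1$, so $r_L<W(\theta)<r_H$. ∎

*Property 4: (Memory counts the linear pieces)* $M(W(\theta))=1+\#\{\pi_w:w\in\mathcal B(\theta)\}$.

*Proof:* The points $\pi_w$ are the kinks of $V$. A controller with $m$ nodes that is optimal from every belief expresses $V$ as a maximum of $m$ affine functions. This gives the lower bound.

Conversely, suppose that there are finitely many kinks, and take the open intervals into which they divide $(0,1)$ as nodes. Each interval lies on one side of $\theta$, which determines its action. For a letter $y$ of that action, $\gamma_y$ maps the interval into a single interval, since otherwise it would contain a point $\pi_{yv}$. This controller reproduces the optimal rule from every belief that is interior to an interval. It is optimal from the endpoints by continuity. ∎

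## IV. Special Cases

By Property 4, we must decide whether the backward orbit of the threshold is finite. The answer depends on the following meaning of $\chi$.

*Lemma 3: (Two forms of the criterion)*

1) $\chi>1$ if and only if $\gamma_0(a)<\gamma_1(b)$.
2) There is a smooth bi-Lipschitz coordinate on $[0,1]$ in which the derivatives $d_y>0$ of the maps $\gamma_y$ have two properties: $d_0+d_1-1$ has the sign of $\chi-1$ everywhere, and $\max d_2<1$.

*Proof:* Let $\sigma_y'>0$ be the smaller eigenvalue of $A_y$. Take as a basis either the two left or the two right Perron vectors of $A_0$ and $A_1$. In this basis $A_0$ and $A_1$ are triangular in opposite senses, with diagonals $(\sigma_0,\sigma_0')$ and $(\sigma_1',\sigma_1)$. Call their off-diagonal entries $\xi_0$ and $\xi_1$. Expanding the determinant of the sum gives

$$\sigma_0'\sigma_1'-\xi_0\xi_1=\det(A_0+A_1)-\det A_0-\det A_1-\sigma_0\sigma_1=\sigma_0\sigma_1(\chi-1). \tag{10}$$

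For part 1, use the left vectors $\mathbf b=(b,1-b)$ and $\mathbf a=(a,1-a)$. Then $\mathbf aA_0=\sigma_0'\mathbf a+\xi_0\mathbf b$ and $\mathbf bA_1=\xi_1\mathbf a+\sigma_1'\mathbf b$. Here $\xi_0,\xi_1>0$, because $\gamma_0(a)$ and $\gamma_1(b)$ lie in $(a,b)$. So $\gamma_0(a)<\gamma_1(b)$ is equivalent to $\xi_0/\sigma_0'<\sigma_1'/\xi_1$, and (10) applies.

For part 2, use the right vectors $v_0$ and $v_1$. The matrix $P_\mu$ preserves the order of the two coordinates of a column vector. Since $r_0<r_1$, it follows that $v_0$ is larger in coordinate $0$ and $v_1$ is larger in coordinate $1$. Hence $\mathbf 1$ is interior to the cone that they span.

Each $A_y$ moves positive directions toward its own Perron direction without crossing it, and the Perron direction of $A_2$ is $\mathbf 1$. With $R=[v_0\ v_1]$, the matrix $R^{-1}A_2R$ is therefore positive, and

$$R^{-1}A_0R=\begin{pmatrix}\sigma_0&\xi_0\\0&\sigma_0'\end{pmatrix},\qquad R^{-1}A_1R=\begin{pmatrix}\sigma_1'&0\\ \xi_1&\sigma_1\end{pmatrix},\qquad \xi_0,\xi_1>0.$$

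Let $(x_0,x_1)=(\pi,1-\pi)R$ and $s=x_1/x_0$, and use the coordinate $\log s$. Positivity of $R^{-1}A_2R$ gives $\max d_2<1$, as in Property 1. Direct differentiation gives

$$d_0+d_1-1=\frac{\sigma_0's}{\xi_0+\sigma_0's}+\frac{\sigma_1'}{\sigma_1'+\xi_1s}-1=\frac{s\,(\sigma_0'\sigma_1'-\xi_0\xi_1)}{(\xi_0+\sigma_0's)(\sigma_1'+\xi_1s)},$$

and (10) completes the proof. ∎

*Remark 1:* The coordinate is built from the sampling matrices alone, yet every positively correlated rest matrix contracts it. This is why $\lambda_0$ and $\lambda_1$ do not appear in the criterion.

### A. The Case $\chi\le1$

*Proof of Theorem 1, part 1:* By Lemma 3 there is $\Lambda<1$ with $d_0+d_1\le\Lambda$ and $d_2\le\Lambda$. The chain rule gives $\sum_{\Omega_n(\phi)}|\gamma_w[0,1]|\le C\Lambda^n$ for every $\phi$. By Lemma 1,

$$\sum_{w\in\mathcal W_n}|\gamma_w[0,1]|\le Ce^{-cn}. \tag{11}$$

Let $X_n$ be the union of the intervals in (11), and suppose that $\theta\notin X_L$. Under the threshold rule $\theta$, the last $L$ letters form a word $w\in\mathcal W_L$. The current belief lies in $\gamma_w[0,1]$, and this interval lies on one side of $\theta$. So $w$ determines the action. Thus a policy with window $L$ is optimal unless $r_2\in W(X_L)$, and $|W(X_L)|\le Ce^{-cL}$ by Property 3.

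If $\mathcal B(\theta)$ is infinite, it has words of every length, so $\theta$ lies in the compact set $X=\bigcap_{n\ge1}X_n$. For $0<s<1$, Hölder's inequality gives

$$\sum_{\mathcal W_n}|\gamma_w[0,1]|^s\le3^{n(1-s)}(Ce^{-cn})^s.$$

The right side tends to zero when $s$ is close to one. So $X$ and its Lipschitz image $W(X)$ have dimension less than one.

Finally, $w\in\mathcal B(\theta)$ implies $\theta\in\gamma_w[0,1]$. Properties 3 and 4 and (11) give

$$\int_{r_L}^{r_H}M(r_2)\,dr_2\le C\Big(1+\sum_n\sum_{w\in\mathcal W_n}|\gamma_w[0,1]|\Big)<\infty.\qquad∎$$

*Proof of Theorem 1, part 2:* If $\theta\ge b$, both sampling maps send $(0,\theta)$ into itself. So $\mathcal B(\theta)$ contains only words $2\cdots2$. There are finitely many of these, because the iterated preimages of $\theta$ under $\gamma_2$ leave $(\theta,1)$.

Now fix $\theta_1<b$, and choose $j$ with $\gamma_0^{\,j-1}(0)>\theta_1$. A threshold rule $\theta\le\theta_1$ never produces $j$ consecutive zeros.

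Here $d_0+d_1=1$. Given a strategy and a starting point, regard $d_0$ and $d_1$ as the probabilities of the two sampling letters, and regard $1-d_2$ as a probability of being killed at a rest. In each slot, the outcome "zero or killed" has probability at least some $\eta>0$. So the probability of surviving $n$ slots without $j$ consecutive zeros is at most $(1-\eta^j)^{\lfloor n/j\rfloor}$.

Integrate over the starting point and apply Lemma 1. This proves (11) with the sum restricted to words without $j$ consecutive zeros. As before, $\mathcal B(\theta)$ is finite for almost every $\theta\le\theta_1$. Let $\theta_1\uparrow b$, and use Properties 3 and 4. ∎

### B. The Case $\chi>1$

By Lemma 3, $\theta_c:=\gamma_1^{-1}(\gamma_0(a))$ lies in $(a,b)$. We prove parts 3 and 4 with

$$I=W\big((\theta_c,b)\big).$$

Fix $b_0\in(\theta_c,b)$, and choose $a_0\in(a,b_0)$ with $\gamma_0(a_0)<\gamma_1(b_0)$. Define

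$$K=[a_0,b_0],\qquad O=[\gamma_0(a_0),\gamma_1(b_0)],\qquad U=(b_0,\gamma_0(b_0)).$$

Countably many intervals $U$ cover $(\theta_c,b)$, so it is enough to treat $\theta\in U$.

The intervals $\gamma_1K$ and $\gamma_0K$ intersect in $O$, and their union contains $K\cup U$. A *backward path* is a sequence $x_0,x_1,\dots$ with letters $y_i\in\{0,1\}$ such that $x_i\in K$ and $\gamma_{y_i}(x_i)=x_{i-1}$ for $i\ge1$. A path of length $n$ has the word $y_n\cdots y_1$. A path that starts in $K\cup U$ can always be extended, in two ways at a point of $O$ and in one way elsewhere. Since $K$ lies below $\theta$, every point of a backward path from $\theta$ is a kink of $V$.

*Proof of Theorem 1, part 3:* Take an infinite backward path from $\theta$. If it repeats a point, then $\theta$ is the image under some $\gamma_u$ of the fixed point of some $\gamma_v$ with $v$ nonempty. There are countably many such $\theta$. For all other $\theta\in U$, the function $V$ has infinitely many kinks in $K$.

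Given a controller, let $D=V-\max_q\alpha_q\ge0$ and $\delta=\max_KD$. Infinitely many kinks in $K$ force $\delta>0$. It remains to prove that, for every $\theta\in U$ and $\pi_1<\theta$,

$$D(\pi_1)\ge c\,\delta^{C}, \tag{12}$$

with constants that do not depend on the controller.

On $[0,\max\{\pi_1,b_0\}]$ we have $V_S-V_{NS}\ge c_1>0$. Let $p_*=\min\{r_0,1-r_1\}$. Conditioning on the first action shows that, on this interval,

$$D(\pi)\ge\min\{c_1,\ \beta p_*D(\gamma_y(\pi))\},\qquad y\in\{0,1\}.$$

A fixed number $j$ of successes takes $\pi_1$ below $a_0$ without leaving the interval. From there, follow the word of a backward path of length $n$ that starts at a maximizer of $D$ in $K$. By monotonicity the belief stays below that path, and it ends within $C\tau^n$ of the maximizer. The function $D$ is Lipschitz uniformly over controllers, so

$$D(\pi_1)\ge(\beta p_*)^{j+n}\min\{c_1,\ \delta-C\tau^n\}.$$

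Taking the least $n$ with $C\tau^n\le\delta/2$ proves (12). ∎

For part 4 we show that there are exponentially many backward paths, and that their endpoints are not too close to each other. In the next two lemmas, all points, lengths and derivatives are in the log-odds coordinate. On a compact invariant interval, the ratio $\sup\gamma_w'/\inf\gamma_w'$ is bounded uniformly in $w$, because the maps are smooth contractions. We call this *bounded distortion*.

*Lemma 4: (Branching)* There is $\epsilon>0$ such that almost every $\theta\in U$ has at least $2^{\epsilon n}$ backward paths of length $n$, for all large $n$.

*Proof:* Let $o$ be the midpoint of $O$, and let $O'$ be its middle third. Define an expanding map $G$ of $[a,b]$ into itself by $G=\gamma_1^{-1}$ on $[a,o]$ and $G=\gamma_0^{-1}$ on $(o,b]$. Outside $O$, backward paths follow $G$.

Let $S_m$ be the set of $x$ such that $G^ix\notin O'$ for $0\le i<m$. Every interval expands under $G$ until an image contains $o$. At least a fixed fraction of that image lies in $O'$. By bounded distortion, $\bigcap_mS_m$ has no density points, so $|S_m|\to0$.

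Let $Z_m$ be the sum of $\sup_{[a,b]}\gamma_w'$ over the words of backward paths of length $m$, with any starting point, for which $x_0,\dots,x_{m-1}\notin O$. For each such word choose one path. Take the image under $\gamma_w$ of an interval around $x_m$ whose radius is fixed and smaller than $|O|/3$, $a_0-a$ and $b-b_0$. This image lies in $S_m$, and on it $G$ follows the letters of the path. The images for different words are therefore disjoint, and bounded distortion gives $Z_m\le C|S_m|\to0$. Since $Z_{m+m'}\le Z_mZ_{m'}$, it follows that $Z_m\le Ce^{-cm}$.

Now split a path at its visits to $O$. The set of $\theta$ that have a path of length $n$ with at most $\epsilon n$ visits before time $n$ has measure at most

$$\sum_{j\le\epsilon n}\binom nj2^jC^{j+1}e^{-c(n-j)}.$$

For small $\epsilon$ this is summable in $n$. By the Borel–Cantelli lemma, for almost every $\theta$ and all large $n$, every path makes more than $\epsilon n$ binary choices. If these choices are made by fair coins, each path has probability at most $2^{-\epsilon n}$. The lemma follows. ∎

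*Lemma 5: (Separation)* Fix $\mu_0,\mu_1$. For almost every $(r_0,r_1)$ and almost every $\theta$ there is $B$ such that the following holds for all large $n$. If $w\ne w'$ are in $\{0,1\}^n$ and $\gamma_w(t)=\gamma_{w'}(t')=\theta$ with $t,t'\in[a,b]$, then $|t-t'|\ge e^{-Bn}$.

*Proof:* Write $\gamma_y(t)=h(t+z_y)$, where $h$ is the action of $P_\mu$ on log-odds and

$$z_0=\log\frac{1-r_0}{1-r_1}>0,\qquad z_1=\log\frac{r_0}{r_1}<0.$$

The pair $(z_0,z_1)$ is a smooth coordinate system for $(r_0,r_1)$. Let $J_0\supset[a,b]$ be the closure of the range of $h$. It is compact and depends only on $\mu_0,\mu_1$. Fix $z_1$ and a compact interval $J\subset(0,\infty)$ of values of $z_0$.

The function $h$ is holomorphic and bounded on a strip $|\mathrm{Im}\,t|<\delta_0$ on which $|h'|\le\tau'<1$. If $|\mathrm{Im}\,z_0|<(1-\tau')\delta_0$, then every composition started at a real point keeps the argument of $h$ in this strip. So the functions

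$$f(z_0)=\gamma_{u0}(t)-\gamma_{u'1}(t),\qquad t\in J_0,\quad u,u'\text{ words over }\{0,1\},$$

are holomorphic and uniformly bounded on a fixed strip. At $z_0=|J_0|+1$, the last two arguments of $h$ differ by at least one and lie in a fixed compact set. Hence $f\ge c$ at that point.

We use a standard sublevel estimate, a consequence of Cartan's minimum-modulus theorem [18]. Suppose that a family of holomorphic functions on a connected open set is uniformly bounded, and is bounded away from zero at one point. Then on each compact real interval in that set, $|\{|f|<\eta\}|\le C\eta^c$ for all $\eta>0$, uniformly over the family.

Suppose that $w,w'$ violate the conclusion at $t,t'$. Then $|\gamma_w(t)-\gamma_{w'}(t)|<e^{-Bn}$. Cancel the longest common suffix of the two words. The derivatives of $\gamma_0,\gamma_1$ on $J_0$ are bounded below for $z_0\in J$. So one of the functions above satisfies $|f(z_0)|<e^{(C-B)n}$.

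The set of such $(z_0,t)\in J\times J_0$ has measure at most $Ce^{c(C-B)n}$. Since $\theta=\gamma_w(t)$ and $\gamma_w$ contracts, the same bound holds for the set of $(z_0,\theta)$. There are at most $4^n$ pairs of words, so the total is summable in $n$ when $B$ is large. The Borel–Cantelli lemma and Fubini's theorem complete the proof. ∎

*Proof of Theorem 1, part 4:* Take $(r_0,r_1)$ and $\theta\in U$ for which Lemmas 4 and 5 hold. By Property 3, the excluded thresholds correspond to a null set of $r_2$. For all large $n$, the function $V$ has at least $2^{\epsilon n}$ kinks in $K$ that are separated by $e^{-Cn}$. By (5), each has a slope jump of at least $e^{-Cn}$.

Consider a controller with $m$ nodes, and choose such an $n=O(\log(m+1))$ with $2^{\epsilon n}\ge m+2$. Among the midpoints between consecutive kinks of this collection, two have the same best node $q$. The chord of $V$ between these two midpoints lies below $\alpha_q+\delta$, and hence below $V+\delta$. At a kink between them, however, the chord exceeds $V$ by at least one quarter of the slope jump times the separation. So $\delta\ge c\,m^{-C}$, and (12) gives the lower bound.

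For the matching order in bits, store the last $L$ letters $w$ and take the action that is optimal at $\gamma_w(\pi_1)$. During the first $L$ slots, store the whole history. This controller has at most $3^{L+1}$ nodes. Its belief error is at most $C\tau^L$, so it loses at most $C\tau^L$. ∎

## V. Numerical Results and Discussion

The criterion is easy to evaluate. For a symmetric channel, write $\mu_0=1-\mu_1=(1+\varrho)/2$ and $r_1=1-r_0=(1+d)/2$. In the coordinate $x=2\pi-1$ we have $\gamma_0(x)=\varrho(x+d)/(1+dx)$ and $\gamma_1(x)=-\gamma_0(-x)$. The overlap condition of Lemma 3 says that the fixed point of $\gamma_0$ exceeds $d$, that is, $\gamma_0(d)>d$. Under (2), finite memory is therefore optimal for almost every $r_2$ exactly when

$$\mu_0-\mu_1\le\frac{1+(r_1-r_0)^2}{2}.$$

Two limits are informative. If $r_0$ and $r_1$ tend to a common value in $(0,1)$, then $\chi\to2(\mu_0-\mu_1)$. So for weak signals the critical correlation is $1/2$, whether or not the chain is symmetric. If $r_0\to0$, the limit of $\chi$ is at most $(\mu_0-\mu_1)/(\mu_0(1-\mu_1))<1$. So an arm whose bad state succeeds rarely enough is on the finite side.

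Fig. 1 of [1] uses $r_0=0.1$, $r_1=0.8$, $\mu_0=\lambda_0=0.9$ and $\mu_1=\lambda_1=0.1$. The table evaluates (1) for this arm and for a slightly less persistent one.

| $(\mu_0,\mu_1)$ | $\sigma_0$ | $\sigma_1$ | $\chi$ |
|---|---|---|---|
| $(0.90,\,0.10)$ | 0.8128 | 0.7213 | 1.010 |
| $(0.85,\,0.15)$ | 0.7717 | 0.6830 | 0.983 |

The first arm is just on the infinite side. For all but countably many thresholds between $\theta_c\approx0.820$ and $b\approx0.875$, its value function has infinitely many kinks. By (5), their sizes decay geometrically with depth, so a plot would show only a few. The second arm has a piecewise linear value function for almost every $r_2$.

Three questions remain open. First, our proofs use positive correlation under both actions, so they do not cover the example in Fig. 2 of [1], where $\lambda_0<\lambda_1$. Second, when $\chi>1$ we have not classified the passive rewards in $(r_L,r_H)$ that lie above $I$. Third, part 4 of Theorem 1 gives the order of the number of bits but not the leading constant.
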